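# How far ahead can the forward bootstrap see? Path prediction for non-parametric autoregressions: validity, debiasing and memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward bootstrap predicts a time series by simulating from a fitted one-step model. We find the largest horizon $k$ at which this gives valid prediction intervals for every function of the future path. The data are $T$ observations of a stable autoregression of order $p$, with $\beta$-Hölder mean, bounded $\beta$-Hölder volatility, and an unknown smooth, light-tailed innovation density.

For $\beta>p/2$, an under-smoothed forward bootstrap with smoothed residuals is valid when $k=o(T^{4\beta/(4\beta+p)})$. This holds although the law of the path cannot be estimated in total variation beyond $T^{2\beta/(2\beta+p)}$. No Markov simulator of fixed order with bounded transition densities reaches further.

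Beyond this limit, a simulator with bounded conditional densities must remember its own output. Up to logarithmic factors, it needs $k^{1+p/(2\beta)}/T$ bits. We construct a simulator that succeeds with this much memory for $k\le T/\log^4T$, in the case of Gaussian innovations, unit volatility, a mean supported in a cube, and $\beta>p$.

## 1 Introduction

Forecasts are often needed for a feature of a long stretch of future values, such as a maximum, a cumulative loss or the length of a drought. Simulation from a fitted model answers all such questions in the same way. We study this practice for the model

$$X_t=m(\mathbf X_{t-1})+\sigma(\mathbf X_{t-1})\epsilon_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}).\tag{1}$$

The $\epsilon_t$ are i.i.d. with density $f$ and independent of the past, and $m,\sigma,f$ are unknown. We observe $\mathbf X_0,X_1,\dots,X_T$ and wish to predict a function of $(X_{T+1},\dots,X_{T+k})$.

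Pan and Politis (2016) developed the forward bootstrap for one-step prediction in non-parametric autoregressions, building on Franke et al. (2002). Politis and Wu (2023) treated a fixed number of steps. They proved validity of the quantile prediction interval (QPI), constructed a pertinent interval (PPI), and argued that multi-step prediction calls for an under-smoothed fit. Wu (2026) gives a version based on neural networks. These works leave open how far ahead the method can be trusted, and whether under-smoothing is necessary or only convenient.

The usual approach to long horizons is to estimate the joint law of the path; see Foster et al. (2024) and Xu et al. (2026) for general autoregressive models. For (1), that approach ends at the first of the two horizons

$$k_0=T^{2\beta/(2\beta+p)},\qquad k_*=T^{4\beta/(4\beta+p)}.$$

We show that prediction continues to the second, and we determine the cost of going further. The results concern simulators with bounded conditional densities, under the assumptions of Section 3.

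1. For $\beta>p/2$, a forward bootstrap with a suitably under-smoothed fit is valid for every function of the path when $k=o(k_*)$.
2. Under-smoothing is necessary. Every fit with the optimal one-step rate fails when $k/k_0\to\infty$.
3. Every Markov simulator of fixed order fails when $k/k_*\to\infty$, and the PPI built on it fails too.
4. Past $k_*$, the memory required is $k^{1+p/(2\beta)}/T$ bits, up to logarithms. Necessity holds for all $\beta$. Sufficiency is proved in a Gaussian submodel for $\beta>p$ and $k\le T/\log^4T$.

For $\beta=2$ and $p=1$, the setting of Politis and Wu, the two horizons are $T^{4/5}$ and $T^{8/9}$. At the second one, the required memory jumps from zero to about $T^{1/9}$ bits.

**Remark.** Adding up one-step errors at bandwidth $h$ gives a divergence of order $kh^{2\beta}+k/(Th^p)$. However, a prediction target is not chosen with knowledge of the estimation noise. We show that the variance term is then discounted by the factor $k/T$, whereas the bias term is not. Balancing $kh^{2\beta}$ with $k^2/(T^2h^p)$ gives $k_*$.

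The closest earlier work concerns independent data. Subsampling is valid for very general statistics when the subsample is small (Politis and Romano, 1994; Bickel et al., 1997). Axelrod et al. (2020, 2024) showed that producing data that pass as real can be easier than learning their law, with a characteristic size $n/\sqrt d$ in dimension $d$. The exponent in $k_*$ is the testing exponent of Ingster (1987); see also Gerber and Polyanskiy (2022). Item 2 is related to the limits on plug-in estimators found by Bickel and Ritov (2003).

In our problem both the sample and the simulated path are dependent, and a simulator may react to its own output. The lower bound therefore cannot use conditional independence, and it assumes no ergodicity of the simulator. We know of no earlier trade-off between memory and horizon.

Section 2 gives the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A to C.

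## 2 Forward bootstrap prediction of a path

Write $q(x,y)$ for the transition density of (1), and $P_x$ for the law of the next $k$ values from state $x$. Write $P^*$ for the law of a pseudo-path given the fit. For states, $|x|$ is the maximum norm. Put

$$r=\lceil\beta\rceil-1,\qquad h_0=T^{-1/(2\beta+p)},\qquad h_*=T^{-2/(4\beta+p)}.$$

The constants $L$ and $s$ come from the assumptions in Section 3.

### 2.1 Bootstrap algorithm for QPI

We modify the algorithm of Politis and Wu (2023) by splitting the sample, widening the bandwidth where data are sparse, and smoothing the residuals. Let $n=\lfloor T/3\rfloor$ and $w=h_*^{1/4+p/(8\beta)}$. Let $R$ be the least multiple of $w$ above $\log^2T$. Divide $\mathcal K=[-R,R)^p$ into *boxes* of side $w$, and let $\mathcal K_1$ be the union of the boxes that meet $[0,1]^p$.

**Algorithm 1** (forward bootstrap with bandwidth $h$).

- **Step 1.** Let $\hat\pi(B)$ be the fraction of $t\le n$ with $\mathbf X_{t-1}$ in box $B$. Let $n_B$ be the least positive integer with $\hat\pi(B)w^{2\beta}\le(n_Bh)^{2\beta+p}$. Cut $B$ into $n_B^p$ equal cubes, called *cells*.
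- **Step 2.** In each cell, regress $X_t$ and $X_t^2$ on polynomials of degree $r$ in $\mathbf X_{t-1}$, using $n<t\le2n$. Call the fits $\tilde m$ and $\tilde m_2$. Obtain $\hat m(x)$ by truncating $\tilde m(x)$ at $\pm(2L+|x|)$. Obtain $\hat\sigma^2$ by truncating $\tilde m_2-\tilde m^2$ to $[1/(4L^2),4L^2]$. Outside $\mathcal K$, or where the fit is not unique, put $(\hat m,\hat\sigma)=(0,1)$.
- **Step 3.** Compute the residuals $\hat\epsilon_t=(X_t-\hat m(\mathbf X_{t-1}))/\hat\sigma(\mathbf X_{t-1})$ for those $2n<t\le3n$ with $\mathbf X_{t-1}\in\mathcal K_1$. Let $\hat f(e)$ be proportional to the positive part of $\sum_tK((e-\hat\epsilon_t)/b)$ on $[-R,R]$. Here $b=T^{-1/(2s+1)}$, and $K$ is a Lipschitz kernel of order $s$ supported in $[-1,1]$. If the positive part vanishes, use the standard normal density.
- **Step 4.** Starting from $\mathbf X_T$, simulate $J$ independent paths of length $k$ from (1) with $(\hat m,\hat\sigma,\hat f)$. For a real function $\Phi$ of the path, the QPI is the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of its $J$ simulated values.

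### 2.2 Bootstrap algorithm with memory

A *simulator with $M$ bits* first prepares an arbitrary fit $\mathcal H$, consisting of the sample and any independent randomness. At step $j$ it draws $X^*_{T+j}$ from a density bounded by $K_0$. This density may depend on $\mathcal H$, on $j$, on the preceding $p'$ values, and on a word of $M$ bits. The simulator then rewrites the word, possibly at random, using the same information and the new value.

The constants $K_0$ and $p'$ are arbitrary but fixed. The density bound may fail on an event determined by $\mathcal H$ whose probability tends to zero. The case $M=0$ covers Markov simulators of any fixed order, including time-inhomogeneous ones.

The next algorithm is for standard normal innovations, $\sigma\equiv1$, and $m$ supported in $[0,1]^p$. It produces $J$ paths in one run, and it uses negative feedback to cancel the effect of estimation noise.

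Let $N$ be the least power of two with $N\ge Jk$. Call the second half $I$ of a dyadic subinterval of $\{1,\dots,N\}$ a *right interval*, and call the first half $I^-$.

**Algorithm 2** (forward bootstrap with feedback).

- **Step 1.** Cut $[0,1]^p$ into $D$ equal cells of side $d\asymp(k\log T)^{-1/(2\beta)}$. Keep every $(\lceil\log^2T\rceil+1)$-th transition $(\mathbf X_{t-1},X_t)$ from the first half of the sample, and let $1/v$ be their number. Let $\phi$ be a basis of polynomials of degree $r$, each supported in one cell, that is orthonormal for the empirical law of the retained states. Put $\hat\theta=v\sum\phi(\mathbf X_{t-1})X_t$.
- **Step 2.** Put $\Sigma_{ut}=v\,(1+\#\{\text{right intervals containing }u\text{ and }t\})$. Let $G$ be the lower triangular solution of $G+G^\top=\Sigma+GG^\top$ given in Lemma C.1. Let $M_0=\lceil vND\log^9T\rceil$. For each right interval $I$, add to the fit $4M_0$ independent standard normal vectors $g_{I,i}$ of the same dimension as $\phi$.
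- **Step 3.** For $u=1,\dots,N$, let $\phi_u$ be $\phi$ at the current state, resetting the state to $\mathbf X_T$ every $k$ steps. With fresh $\xi_u\sim N(0,1)$, output
$$y_u=\phi_u^\top\Big(\hat\theta+\sum_{\text{right }I\ni u}V_I\Big)+\big(1-G_{uu}\|\phi_u\|^2\big)\xi_u.\tag{2}$$
- **Step 4.** The vectors $V_I$ are formed as the run proceeds. Let $\Xi_I=\sum_{t\in I^-}G_{ut}\phi_t\xi_t$, which is the same for all $u\in I$. During $I^-$, accumulate only the numbers $a_i=-g_{I,i}^\top\Xi_I/\sqrt{vM_0}$, rounding to multiples of $T^{-5}$. At the end of $I^-$, accept each index $i$ independently with probability $\min(1,e^{a_i}/2)$. Store the first $M_0$ accepted indices, and let $V_I$ be $\sqrt{v/M_0}$ times the sum of their vectors $g_{I,i}$.

The algorithm switches to standard normal output if $\phi$ cannot be formed, if $G_{uu}\|\phi_u\|^2>1/2$, if an accumulator exceeds $T^2$ in size, or if too few indices are accepted.

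## 3 Asymptotic properties

Fix $\beta>0$, $\rho\in(0,1)$, and an integer $s\ge2$ with $s>2\beta/p$. Let $\mathcal M$ be the class of stationary models (1) satisfying the following conditions.

- **A1.** $|m(x)|\le L+\rho|x|$ and $L^{-1}\le\sigma(x)\le L$.
- **A2.** The partial derivatives of $m$ and $\sigma$ of orders $1,\dots,r$ are bounded by $L$. Those of order $r$ are $(\beta-r)$-Hölder with constant $L$.
- **A3.** The density $f$ is positive, has mean 0 and variance 1, and $\mathbb Ee^{|\epsilon_1|/L}\le L$. Also $|f^{(j)}(e)|\le L(1+|e|)^Lf(e)$ for $1\le j\le s$.

We take $L$ large enough for the standard normal density to satisfy A3. No contraction condition is imposed. Let $\mathcal M_0\subset\mathcal M$ consist of the models with standard normal $f$, $\sigma\equiv1$, and $m=0$ outside $[0,1]^p$.

Write $\mathrm{TV}$ for total variation distance and $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. The one-step error of a fitted transition density $\hat q$ is

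$$\mathcal R(\hat q)=\int_{[0,1]^p}H^2\big(\hat q(x,\cdot),q(x,\cdot)\big)\,dx.$$

### 3.1 On the validity of QPI

**Theorem 3.1.** *Let $\beta>p/2$, $h_*\le h\le h_0$ and $kh^{2\beta}\to0$. Then Algorithm 1 satisfies*

$$\sup_{\mathcal M}\ \sup_A\ \mathbb E\,\big|P^*(A)-P_{\mathbf X_T}(A)\big|\to0.\tag{3}$$

*Here $A\subset\mathbb R^k$ ranges over all Borel sets, which may depend measurably on $\mathbf X_T$ and on the first third of the sample. Moreover, uniformly over $\mathcal M$, the fitted density $\hat q$ is bounded by a constant with probability tending to one, and $\mathcal R(\hat q)=O_P(1/(Th^p))$.*

With $h=h_*$, the theorem covers every $k=o(k_*)$.

**Corollary 3.1.** *Under the same conditions, let $J\to\infty$. Let $\Phi$ be any measurable real function of the future path, of $\mathbf X_T$, and of the first third of the sample. Given the whole sample, the QPI covers $\Phi$ with probability at least $1-\alpha-o_P(1)$. The coverage is $1-\alpha+o_P(1)$ if the conditional law of $\Phi$ is continuous. Both statements are uniform over $\Phi$ and $\mathcal M$.*

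For example, compute forecasts $\hat X_{T+j}$ by any method from $\mathbf X_T$ and the first third of the sample. Then $\Phi=\max_{j\le k}|X_{T+j}-\hat X_{T+j}|$ yields a simultaneous prediction band.

### 3.2 On debiasing and pertinence

We say that a simulator *fails* at horizon $k$ if there are models in $\mathcal M_0$ and non-random sets $A_T\subset\mathbb R^k$, both depending on $T$, with the following property. The real future lies in $A_T$ with probability tending to one, while the pseudo-path lies in $A_T$ with probability tending to zero.

**Theorem 3.2.** *Let $\beta>0$ and $k\le T$.*

*(a) If $k/k_*\to\infty$ and $M\log^2T=o(k^{1+p/(2\beta)}/T)$, then every simulator with $M$ bits fails. In particular, every simulator with $M=0$ fails.*

*(b) Let $k/k_0\to\infty$. A simulator that iterates a bounded fitted density $\hat q$ fails if $\mathcal R(\hat q)=o_P(k^{p/(2\beta)}/T)$ uniformly over $\mathcal M_0$.*

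*(c) If $k/k_0\to\infty$, then every estimator $\hat Q$ of the law of the path satisfies $\sup_{\mathcal M_0}\mathbb E\,\mathrm{TV}(\hat Q,P_{\mathbf X_T})\to1$.*

Part (b) shows that Algorithm 1 fails when $kh^{2\beta}\to\infty$, so the condition in Theorem 3.1 is sharp. It also applies to every fit with the optimal one-step rate $1/k_0$. By part (c), for $k_0\ll k\ll k_*$ the bootstrap law can be asymptotically singular to the true law while (3) holds.

**Remark 3.1 (PPI).** Suppose a simulator fails, and take $\Phi=\mathbf 1_{A_T}$. The QPI then has coverage tending to zero. So does the PPI, when its point predictor and its pseudo-futures come from that simulator, as in the under-smoothing strategy of Politis and Wu (2023).

Indeed, the bootstrap mean and median of $\Phi$ are $o_P(1)$. Every bootstrap root satisfies $\Phi^*-\hat\Phi^*\le\Phi^*$, however the model is refitted. Hence the upper endpoint of the PPI is at most $o_P(1)$, while $\Phi=1$ with probability tending to one.

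### 3.3 On memory

**Theorem 3.3.** *Let $\beta>p$ and $k_*\le k\le T/\log^4T$, and fix $J$. For a constant $C$, Algorithm 2 is a simulator with at most $(\log T)^Ck^{1+p/(2\beta)}/T$ bits. Uniformly over $\mathcal M_0$, the joint law of $\mathbf X_T$ and the first $J$ pseudo-paths is within $o(1)$ in total variation of the joint law of $\mathbf X_T$ and $J$ conditionally independent real futures.*

Consequently, for any function $\Phi$ of the path, the interval between the $i$-th and $j$-th smallest simulated values has coverage at least $(j-i)/(J+1)-o(1)$. This follows from exchangeability, and the coverage is averaged over the sample.

Theorems 3.2(a) and 3.3 match up to logarithmic factors. On $\mathcal M_0$, with $\beta>p$ and $1\le M\le T^{p/(2\beta)}$, the reach of $M$ bits is therefore, up to such factors,

$$\max\big\{T^{4\beta/(4\beta+p)},\ (TM)^{2\beta/(2\beta+p)}\big\}.$$

Memory does not extend the horizon until it is about $T^{p/(4\beta+p)}$ bits. From there on, it acts as a multiplier of the sample size.

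**Remark 3.2 (scope).** The density bound requires fresh randomness at every step. It excludes the unsmoothed residual bootstrap. It also excludes schemes that replay observed stretches, which the logic of subsampling suggests can reach $k=o(T)$. Our lower bounds in (a) and (b) say nothing about those schemes.

## 4 Conclusions

For $\beta>p/2$, simulation from a fitted one-step model with bounded densities can give valid intervals for every path functional up to the horizon $T^{4\beta/(4\beta+p)}$, and no further. Reaching that horizon requires giving up the optimal one-step rate. Passing it requires polynomially many bits of memory, and the usual pertinence correction is no substitute. Two cases remain open: the sharp horizon for $\beta\le p/2$, and the extension of Theorem 3.3 to unknown volatility and innovation density.

## Appendix A: Proofs of validity

Throughout the appendices, $C$ and $c$ are positive constants, uniform over the model class, and $\Lambda$ is a power of $\log T$. All three may change from line to line. A quantity is *negligible* if it is smaller than every power of $1/T$. We write *w.o.p.* for "outside an event of negligible probability", and we take union bounds over polynomially many such events without comment.

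We use the Donsker–Varadhan inequality $\int g\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+\log\int e^g\,d\nu_0$. Our use of it follows Russo and Zou (2016).

Let $\pi$ be the invariant law of the state, and put $\mu(dx,dy)=\pi(dx)q(x,y)dy$. Write $Z_t=(\mathbf X_{t-1},X_t)$. Lemmas A.1 and A.3 assume that

$$\sup_x\mathrm{TV}\big(\mathrm{Law}(\mathbf X_\ell\mid\mathbf X_0=x),\pi\big)\le\varepsilon.\tag{4}$$

**Lemma A.1 (the variance discount).** *Let $U(x,y)$ be a random function with $\int U(x,y)q(x,y)dy=0$ for all $x$, and with $|U|\le\delta\le1/(2\ell)$. Suppose that, in $L^2(\mu)$,*

$$\mathbb E\exp\{\langle g,U\rangle/\kappa\}\le\exp\{\|g\|^2/(2\kappa)\}\quad\text{whenever }|g|\le\delta.\tag{5}$$

*Let $P^U_x$ be the law of $k$ steps from $x$ with transition density $(1+U)q$. Put $v_a=\varepsilon+\mathbb E\int|U|^ad\mu$. Then, for all $x$ and $A$,*

$$\Big(\mathbb E\big[(P^U_x(A)-P_x(A))^2\big]\Big)^2\le C\big\{k^2\kappa v_2+k\ell^2v_4+(1+k\kappa)\ell\delta^2\big\}.$$

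*Proof.* Given $U$, generate two independent paths from $P^U_x$, one after the other. Let $Q$ be their unconditional joint law. With $g=\mathbf 1_A-P_x(A)$, the expectation on the left equals $\int g\otimes g\,dQ$. The same integral is zero under $P_x\otimes P_x$. By Pinsker's inequality, it suffices to bound $\mathrm{KL}(Q\|P_x\otimes P_x)$.

Let $Z_j=(x_j,y_j)$ be the $j$-th of the $2k$ transitions, and let $\mathcal F_j$ be generated by the first $j$. The *age* of a step is the number of earlier steps in its own path.

Any $\ell+1$ consecutive steps have likelihood ratio in $[1/4,3]$ relative to the true kernel. Hence (4) gives, for steps of age at least $\ell$,

$$\mathbb EU(Z_j)^4\le3v_4,\qquad \mathbb E\int U(x_j,y)^2q(x_j,y)dy\le3v_2.\tag{6}$$

By the chain rule and $\mathrm{KL}\le\chi^2$, the mutual information between $U$ and $\mathcal F_j$ is at most $2\ell\delta^2+6kv_2$.

Let $b_j=\mathbb E[U\mid\mathcal F_j]$. Apply Donsker–Varadhan to the posterior of $U$, using (5) with $g=b_j$. This gives $\|b_j\|^2\le2\kappa\,\mathrm{KL}(\text{posterior}\|\text{prior})$. Taking expectations,

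$$\mathbb E\|b_j\|^2\le2\kappa(2\ell\delta^2+6kv_2).\tag{7}$$

Under $Q$, the conditional density of $y_j$ is $(1+b_{j-1}(x_j,\cdot))q(x_j,\cdot)$. Therefore

$$\mathrm{KL}(Q\|P_x\otimes P_x)\le\sum_jt_j,\qquad t_j=\mathbb E\int b_{j-1}(x_j,y)^2q(x_j,y)dy.$$

Steps of age below $2\ell$ contribute at most $4\ell\delta^2$.

For any other step, put $i=j-1-\ell$ and $\Pi=\prod_{t=i+1}^{j-1}(1+U(Z_t))\in[1/2,2]$. Let $\mathbb E_i$ integrate $U$ under its posterior given $\mathcal F_i$. Let $\mathbb E'$ integrate $Z_{i+1},\dots,Z_j$ independently of $U$, under the true kernel. Bayes' formula gives

$$t_j=\mathbb E\mathbb E'\frac{(\mathbb E_i[\Pi U(Z_j)])^2}{\mathbb E_i\Pi}\le4\,\mathbb E\mathbb E'b_i(Z_j)^2+4\,\mathbb E\mathbb E'\mathbb E_i\big[(\Pi-1)^2U(Z_j)^2\big].$$

By (4), the first term is at most $4(\mathbb E\|b_i\|^2+\varepsilon)$. For the second, we have $|\Pi-1|\le2\sum_t|U(Z_t)|$. The measure $\mathbb E\mathbb E'\mathbb E_i$ has density at most 4 relative to the actual joint law. So (6) bounds the second term by $C\ell^2v_4$. Sum over $j$ and use (7). ∎

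The next lemma is a standard Hellinger-process bound; compare Jacod and Shiryaev (2003, Chapter V).

**Lemma A.2.** *Let $P$ and $Q$ be laws of a finite sequence. Let $H_j$ be the Hellinger distance between their conditional laws for term $j$, given the past. Then, for $u>0$,*

$$\mathrm{TV}(P,Q)\le2\sqrt u+P\Big(\sum_jH_j^2>u\Big).$$

*Proof.* Let $Q'$ follow $Q$ while the running sum, including the current term, is at most $u$, and follow $P$ afterwards. The Hellinger affinity of $P$ and $Q'$ is an average of products $\prod(1-H_j^2/2)$ whose terms satisfy $\sum H_j^2\le u$. It is therefore at least $1-u/2$, and $\mathrm{TV}(P,Q')\le\sqrt u$. Also,

$$\mathrm{TV}(Q,Q')\le Q'\Big(\sum H_j^2>u\Big)\le P\Big(\sum H_j^2>u\Big)+\sqrt u.\qquad∎$$

**Lemma A.3.** *Let (4) hold with $\ell=\lceil\log^2T\rceil$ and negligible $\varepsilon$. Fix a function $g$, weights $|a_t|\le1$, and $N\le T$. From any starting state, w.o.p.,*

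$$\Big|\sum_{t\le N}a_t\{g(Z_t)-\mu(g)\}\Big|\le\Lambda\big(\sqrt{N\mu(g^2)}+\|g\|_\infty\big).$$

*Proof.* Bound the first $\ell+1$ terms trivially. Split the rest into $\ell+1$ arithmetic progressions of step $\ell+1$. Each is within $N\varepsilon$ in total variation of an i.i.d. sample from $\mu$. Apply Bernstein's inequality to each. ∎

### Proof of Theorem 3.1

**Step 1: ergodicity and localization.** By A3, $f$ is bounded above, and bounded below on compact sets, uniformly over $\mathcal M$. Put $\lambda=\rho^{1/p}$ and $V(x)=\max_i\lambda^{i-1}|x_i|$. Then A1 gives

$$V(\mathbf X_t)\le\lambda V(\mathbf X_{t-1})+L(1+|\epsilon_t|).$$

Iterating and using Jensen's inequality, we get $\int e^{c|x|}d\pi\le C$. The $p$-step density is also bounded below on compact sets.

By Harris' theorem (Hairer and Mattingly, 2011), this drift and minorization imply that the $j$-step law from $x$ is within $C(1+|x|)e^{-cj}$ of $\pi$ in total variation. Only A1 and A3 have been used.

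W.o.p. the series stays in $\mathcal K$ up to time $2T$. We may therefore replace $(m,\sigma)$ by $(0,1)$ outside $\mathcal K$, at negligible cost in (3). From now on, $q$ and $\pi$ refer to this modified model, to which the preceding bounds still apply. Since now $|m|\le L+R$, condition (4) holds with $\ell=\lceil\log^2T\rceil$ and negligible $\varepsilon$.

The density of $\pi$ is a mixture of $p$-step densities. By A2 and A3, the logarithm of each of these varies by at most $\Lambda w^{\min(\beta,1)}$ over a box. Hence the density of $\pi$ varies by a factor of at most 2 on each box. It is bounded above and below on $\mathcal K_1$.

**Step 2: the partition.** Put $\tau=h^{2\beta+p}$ and $\pi_0=\tau w^{-2\beta}$. Let $N_0=(2R/w)^p$ be the number of boxes. The exponent defining $w$ lies strictly between $p/(4\beta)$ and $1/2$, and $Th_*^{2\beta+p/2}=1$. So there is $\eta>0$ such that, for large $T$,

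$$n\pi_0\ge T^{2\eta},\quad N_0/n\le T^{-2\eta}h^{2\beta},\quad N_0\le h^{-p},\quad w^{2\beta-p}R^p\le T^{-2\eta}.$$

By Lemma A.3, w.o.p. $|\hat\pi(B)-\pi(B)|\le\pi(B)/2+\Lambda/n$ for all boxes. We condition on a first third of the sample for which this holds.

Then $n_B^{2\beta+p}\asymp1+\pi(B)/\pi_0$, and $\pi(B)\ge c\pi_0$ whenever $n_B>1$. For a cell $\mathcal C$ of side $d_{\mathcal C}$, it follows that

$$\pi(\mathcal C)d_{\mathcal C}^{2\beta}\le C\tau,\qquad\text{and}\qquad\pi(\mathcal C)d_{\mathcal C}^{2\beta}\ge c\tau\ \text{ if its box was subdivided.}$$

With $a=p/(2\beta+p)$, the number of cells is at most

$$CN_0+Ch^{-p}\sum_B\pi(B)^aw^{p(1-a)}\le Ch^{-p}.$$

The last step uses Hölder's inequality and the exponential moment of $\pi$.

Put $v_{\mathcal C}=1/(n\pi(\mathcal C))$, and call $\mathcal C$ *rich* if $v_{\mathcal C}\le T^{-\eta}$. A cell of a subdivided box has $v_{\mathcal C}\le Cd_{\mathcal C}^{2\beta}/(n\tau)\le C/(n\pi_0)$, so it is rich. Also $\sum d_{\mathcal C}^{2\beta}\le w^{2\beta-p}(2R)^p$ and $1/(n^2\tau)\le Ch^{2\beta}$. Treating subdivided and undivided boxes separately, we obtain

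$$\sum_{\mathcal C}\pi(\mathcal C)d_{\mathcal C}^{2\beta}\le Ch^{2\beta},\qquad \sum_{\text{rich}}\pi(\mathcal C)v_{\mathcal C}^2+\sum_{\text{not rich}}\pi(\mathcal C)\le CT^{-\eta}h^{2\beta}.\tag{8}$$

**Step 3: linearization.** Fix a rich cell, and let $m_{\mathcal C}$ be the value of $m$ at its center. Subtracting $m_{\mathcal C}$ from the responses leaves $\tilde m_2-\tilde m^2$ unchanged. We may therefore analyze the fit $\hat\vartheta$ of

$$Y_t=\big(X_t-m_{\mathcal C},\,(X_t-m_{\mathcal C})^2\big)^\top.$$

The regression function $\vartheta$ of $Y_t$ is bounded on $\mathcal C$. By A2, it is within $Cd_{\mathcal C}^\beta$ of a polynomial of degree $r$ there.

Let $\phi$ be a basis of such polynomials, orthonormal for $\pi(\cdot\mid\mathcal C)$. By Step 1, $\|\phi\|\le C$ on $\mathcal C$. Let $\zeta_t$ be $(Y_t-\vartheta(\mathbf X_{t-1}))\mathbf 1\{|\epsilon_t|\le R\}$ minus its conditional mean given $\mathbf X_{t-1}$. Then $\|\zeta_t\|\le CR^2$, and its conditional variance is bounded. Define

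$$\Psi_{\mathcal C}=\sum_{n<t\le2n}\chi_t\,\phi(\mathbf X_{t-1})\zeta_t^\top,\qquad \xi(x)=v_{\mathcal C}\Psi_{\mathcal C}^\top\phi(x)\quad(x\in\mathcal C).$$

Here $\chi_t$ is the predictable indicator that three things hold:

- $\mathbf X_{t-1}\in\mathcal C$;
- fewer than $2n\pi(\mathcal C)$ terms have been included so far;
- the partial sum so far has norm at most $\Lambda\sqrt{n\pi(\mathcal C)}$.

Thus $\|\xi\|\le\Lambda\sqrt{v_{\mathcal C}}$ always. For a large enough power $\Lambda$, Lemma A.3 shows that w.o.p. the last two restrictions never act. It also shows that the Gram matrix, multiplied by $v_{\mathcal C}$, is $I+O(\Lambda\sqrt{v_{\mathcal C}})$. Least squares reproduces polynomials, so w.o.p.

$$\hat\vartheta-\vartheta=\xi+O(d_{\mathcal C}^\beta+\Lambda v_{\mathcal C})\quad\text{uniformly on every rich cell.}\tag{9}$$

In particular, the truncations in Algorithm 1 are inactive on these cells.

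Parametrize $q(x,\cdot)$ by $\vartheta(x)$, and let $S(x,y)$ be its score. Set $S$ to zero where $|y-m(x)|>R\sigma(x)$, and recenter it under $q(x,\cdot)$. Call the result $\tilde S$. By A3, $\|\tilde S\|\le\Lambda$ and $\int\|\tilde S\|^2q\,dy\le C$, while $\int\|\tilde S-S\|^2q\,dy$ is negligible.

Put $U=\xi^\top\tilde S$ on rich cells and $U=0$ elsewhere. Then $|U|\le\delta:=\Lambda T^{-\eta/2}$.

Let $\bar q$ be the transition density built from $(\hat m,\hat\sigma,f)$. By A3, the square root of the density has two bounded derivatives in $L^2(dy)$ as a function of $\vartheta$. Taylor's formula, (9) and $\sqrt{1+U}=1+U/2+O(U^2)$ then give

$$H\big(\bar q(x,\cdot),(1+U(x,\cdot))q(x,\cdot)\big)\le Cd_{\mathcal C}^\beta+\Lambda v_{\mathcal C}$$

on rich cells. On the other cells use $H^2\le2$. Outside $\mathcal K$ the distance is zero. By (8), w.o.p.

$$\int H^2\big(\bar q,(1+U)q\big)\,d\pi\le Ch^{2\beta}.\tag{10}$$

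**Step 4: the linear term.** Since $\mathbb E\|\Psi_{\mathcal C}\|^2\le Cn\pi(\mathcal C)$, Step 2 gives

$$v_2\le C/(Th^p),\qquad v_4\le\Lambda T^{-\eta}h^{2\beta}.$$

To check (5), let $|g|\le\delta$ and put $\Gamma_{\mathcal C}=\int_{\mathcal C\times\mathbb R}g\,\phi\,\tilde S^\top d\mu$. By Cauchy–Schwarz,

$$\|\Gamma_{\mathcal C}\|^2\le C\pi(\mathcal C)\int_{\mathcal C\times\mathbb R}g^2d\mu.$$

The quantity $\langle g,U\rangle$ is a martingale sum with increments $v_{\mathcal C}\chi_t\phi(\mathbf X_{t-1})^\top\Gamma_{\mathcal C}\zeta_t$. These increments are at most $C\delta R^2/n$ in size. By the cap on the number of terms, their conditional variances sum to at most $C_1\|g\|^2/n$.

Take $\kappa=2C_1/n$. For large $T$, the increments divided by $\kappa$ are at most 1 in size. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives (5).

Finally, $k^2\kappa v_2\le C(kh^{2\beta})^2$, because $T^2h^{4\beta+p}\ge1$. Lemma A.1 therefore yields

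$$\sup_{x,A}\mathbb E\,|P^U_x(A)-P_x(A)|\to0.\tag{11}$$

**Step 5: the innovation density.** Cells in $\mathcal K_1$ have $d_{\mathcal C}\asymp h$ and $v_{\mathcal C}\asymp v_0:=1/(Th^p)$. The range of $h$ gives

$$h^{2\beta}\le v_0,\qquad \Lambda v_0+T^{-1/2}+\Lambda b^s+\Lambda(nb)^{-1/2}\le Ch^\beta.$$

Put $\alpha_1=(\hat m-m)/\sigma$ and $\alpha_2=\hat\sigma/\sigma-1$. Given the fit and a state in $\mathcal K_1$, a new residual has density

$$(1+\alpha_2)f(e+\alpha_1+\alpha_2e)=f+\alpha_1f'+\alpha_2(f+ef')+O(\Lambda v_0f),\qquad|e|\le R+1.$$

By (9), each $\alpha_i$ equals $\gamma_i^\top\xi+O(h^\beta)$, with bounded non-random functions $\gamma_i$. The integral $\int_{\mathcal K_1}\gamma_i^\top\xi\,d\pi$ is a martingale sum with variance $O(1/n)$. Hence the residual density, averaged over $\pi(\cdot\mid\mathcal K_1)$, differs from $f(e)$ by at most $O_P(h^\beta)(1+|e|)^{L+1}f(e)$.

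Let $\tilde f$ be the kernel sum of Algorithm 1 divided by $nb\,\pi(\mathcal K_1)$. Its smoothing bias is at most $\Lambda b^sf$. Apply Lemma A.3 on a fine grid of $e$, and interpolate using the Lipschitz property of $K$. Uniformly for $|e|\le R$, we get

$$|\tilde f-f|\le O_P(h^\beta)(1+|e|)^{L+1}f+\Lambda\sqrt{f/(nb)}+\Lambda/(nb).$$

If $|z-f|\le u_1+u_2$, then $(\sqrt{z_+}-\sqrt f)^2\le4u_1^2/f+2u_2$. Integrate this with $u_2=\Lambda/(nb)$. The mass of $f$ outside $[-R,R]$ is negligible, and normalizing at most doubles the Hellinger distance. Thus

$$H^2(\hat f,f)=O_P(h^{2\beta}).\tag{12}$$

The same bound on $\tilde f-f$ shows that $\hat f$, and hence $\hat q$, is bounded with probability tending to one.

**Step 6: conclusion.** Up to total variation $\varepsilon$, the state $\mathbf X_T$ has law $\pi$ and is independent of the first two thirds of the sample. So (11) also holds at $x=\mathbf X_T$, for the sets allowed in (3).

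Start the chain with density $(1+U)q$ from $\pi$. By (4) and $(1+\delta)^\ell\le2$, each of its states lies in any given set $E$ with probability at most $2\pi(E)+2\varepsilon$. Moreover, $H(\hat q(x,\cdot),\bar q(x,\cdot))=H(\hat f,f)$ for every $x$.

By (10) and (12), the sum of $H^2(\hat q,(1+U)q)$ along this chain is $O_P(kh^{2\beta})=o_P(1)$. Lemma A.2 gives $\mathbb E\,\mathrm{TV}(P^*,P^U_{\mathbf X_T})\to0$, which proves (3).

The bound on $\mathcal R(\hat q)$ follows from (10), (12) and the bound on $v_2$. ∎

### Proof of Corollary 3.1

Let $F$ and $F^*$ be the true and bootstrap conditional distribution functions of $\Phi$. For an integer $i_0$, let $t_i$ be the $i/i_0$-quantile of $F$, for $0<i<i_0$. By monotonicity,

$$\sup|F^*-F|\le 1/i_0+\sum_i\big(|F^*(t_i)-F(t_i)|+|F^*(t_i-)-F(t_i-)|\big).$$

Apply (3) to each term, and then let $i_0\to\infty$. The Monte Carlo error vanishes uniformly as $J\to\infty$. The coverage statements follow from the definition of quantiles. ∎

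## Appendix B: Proof of the lower bounds

### Proof of Theorem 3.2

**Step 1: the models.** Let $\omega\to\infty$ slowly, with $\omega\le\log T$. Cut $[0,1]^p$ into $D=d^{-p}$ cubes of side $d\asymp(\omega/k)^{1/(2\beta)}$.

Fix a nonzero smooth function $0\le\psi\le1$ supported in $(0,1)^p$. Let $\psi_l$ be its rescaled copy on cube $l$. For $\theta$ uniform on $\{-1,1\}^D$, put

$$m_\theta=a\sum_l\theta_l\psi_l,\qquad a=c_0d^\beta.$$

For small $c_0$ these models belong to $\mathcal M_0$. Their stationary laws are within $O(a)$ of $N(0,I_p)$ in total variation, so we may take $\mathbf X_0\sim N(0,I_p)$.

The likelihood of the sample then factorizes over the coordinates of $\theta$. The mutual information between $\theta$ and the sample is at most $Ta^2/2$.

For a fixed unit vector $u$, we have $\mathbb E\exp(\langle\theta,u\rangle^2/4)\le\sqrt2$. Since $Ta^2\to\infty$, Donsker–Varadhan gives

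$$\mathbb E\langle\theta,u\rangle^2\le CTa^2\tag{13}$$

for every unit vector $u$ computed from the sample and independent randomness.

**Step 2: statistics of the path.** Cut the path into blocks $Y_1,\dots,Y_N$ of length $p_1=\max(p',p+1)$. Here $N$ is the largest power of two with $Np_1\le k$, so $Na^2\asymp\omega$.

If block $i$ ends with the value $y$, preceded by the state $x$, put

$$W_i=(\psi_l(x)\,\mathrm{sign}\,y)_{l\le D}.$$

Let $\mathcal F_i$ contain $\mathcal H$ and all outputs and memory words up to the end of block $i$. Put $\bar W_i=\mathbb E[W_i\mid\mathcal F_{i-1}]$ and $\Delta_i=W_i-\bar W_i$. The density bound gives

$$\|\bar W_i\|_\infty\le C/D,\qquad\|\Delta_i\|_1\le2,\qquad\mathbb E[\langle u,\Delta_i\rangle^2\mid\mathcal F_{i-1}]\le C\|u\|^2/D\tag{14}$$

for $\mathcal F_{i-1}$-measurable $u$. The real future is itself covered by this description, with $M=0$ and with $\theta$ included in $\mathcal H$.

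For an interval $I$, let $S_I$, $\bar S_I$ and $\Delta_I$ be the sums of $W_i$, $\bar W_i$ and $\Delta_i$ over $I$. We omit $I$ for the full sums. Summing over dyadic intervals of length $2^j$, define

$$Q_j=\sum_I\|S_I\|^2-\sum_i\|W_i\|^2,\qquad u_j=\sum_I\|\bar S_I\|^2,\qquad u^*=\max_ju_j.$$

Let $E_0$ be the event that all values in the path are at most $\log T$ in size. Put $z=M+\log^2T$. We claim that, on $E_0$,

$$\max_j|Q_j-u_j|\le u^*/2+O_P\big(N/\sqrt D+zN\log^2T/D\big).\tag{15}$$

**Step 3: proof of (15).** Write $Q_j=u_j+2c_j+e_j$, where

$$c_j=\sum_I\langle\bar S_I,\Delta_I\rangle,\qquad e_j=\sum_I\|\Delta_I\|^2-\sum_i\|W_i\|^2.$$

By (14), $e_j$ equals $O(N/D)$ plus the martingale sum $2\sum_I\sum_{i\in I}\langle\Delta_{I\cap[1,i)},\Delta_i\rangle$. The variance of this sum is at most $CN2^j/D$. Summing the variances over $j$ gives $\max_j|e_j|=O_P(N/\sqrt D)$.

Next, $c_0=O(N/D)$, and

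$$c_{j+1}-c_j=\sum_I\langle\bar S_{I'},\Delta_I\rangle,$$

where $I$ has length $2^j$ and $I'$ is its dyadic sibling.

Freedman's (1975) inequality states that a martingale with increments at most $B$ and predictable variance at most $V$ exceeds $C(\sqrt{zV}+zB)$ in size with probability at most $2e^{-z}$. Let $\Delta_I^\circ$ be $\Delta_I$ without its last term. For any $u$ known at the start of $I$, (14) therefore gives

$$|\langle u,\Delta_I^\circ\rangle|\le C\big(\|u\|\sqrt{z|I|/D}+z\|u\|_\infty\big)\tag{16}$$

outside an event of probability $2e^{-z}$. If $I'$ precedes $I$, this applies directly to $u=\bar S_{I'}$.

Suppose instead that $I'$ follows $I$, and let $i$ be the last index of $I$. Given $\mathcal H$, the conditional law of $\bar S_{I'}$ depends on the past only through $Y_i$ and the memory word at that time. Given $\mathcal F_{i-1}$, this pair has density at most $K_0^{p_1}$ with respect to Lebesgue measure times counting measure. The vector $\Delta_I^\circ$ is $\mathcal F_{i-1}$-measurable.

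Hence, on $E_0$, the joint law of $(\bar S_{I'},\Delta_I^\circ)$ given $\mathcal H$ is dominated by $2^M(2K_0\log T)^{p_1}$ times a product law with the same second marginal. So (16) fails for $u=\bar S_{I'}$ with probability at most $2^{M+1}(2K_0\log T)^{p_1}e^{-z}$. This is negligible.

We have $\|\bar S_{I'}\|_\infty\le C|I|/D$, which also controls the omitted last term. By Cauchy–Schwarz, w.o.p. on $E_0$,

$$\max_j|c_j|\le C\log T\,\big(\sqrt{u^*zN/D}+zN/D\big)\le u^*/4+CzN\log^2T/D.$$

This proves (15).

**Step 4: the real future.** Under $m_\theta$, the state $x$ in each block has conditional density bounded above and below on $[0,1]^p$. Therefore $\theta_l\bar W_{i,l}\asymp a/D$. For some $c_1>0$, it follows that

$$\langle\theta,\bar S\rangle\ge2c_1Na,\qquad u^*\le CN^2a^2/D\le C\omega N/D.\tag{17}$$

By (14), $\langle\theta,\Delta\rangle=O_P(\sqrt N)=o_P(Na)$. This holds both for the real future and for any simulator. Define

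$$A_\theta=E_0\cap\Big\{\max_jQ_j\le\omega N/\sqrt D\Big\}\cap\big\{\langle\theta,S\rangle\ge c_1Na\big\}.$$

The number $D$ grows as a power of $T$. So (15) and (17) show that the real future lies in $A_\theta$ with probability tending to one, uniformly in $\theta$.

**Step 5: parts (a) and (b).** It suffices to show that a pseudo-path satisfies

$$\|\bar S\|^2\,\mathbf 1_{A_\theta}=o_P(N^2/T).\tag{18}$$

Indeed, apply (13) with $u=\bar S/\|\bar S\|$. On $A_\theta$ we then get $\langle\theta,\bar S\rangle=o_P(Na)$, and hence $\langle\theta,S\rangle=o_P(Na)$. So $A_\theta$ has probability $o(1)$ on average over $\theta$, and therefore for some $\theta$.

For (a), the hypotheses allow $\omega$ to grow so slowly that

$$\frac{\omega T}{N\sqrt D}\to0,\qquad\frac{zT\log^2T}{ND}\to0.$$

On $A_\theta$, (15) gives $\|\bar S\|^2\le u^*=O_P(\omega N/\sqrt D+zN\log^2T/D)$. This implies (18).

For (b), choose $\omega$ so that $Ta^2/D\to0$ and $T\mathcal R(\hat q)/D\to0$ in probability. Put $\hat\gamma(x)=\int\mathrm{sign}(y)\,\hat q(x,y)dy$. Then $|\hat\gamma(x)|\le a+2H(\hat q(x,\cdot),q(x,\cdot))$. The density bound and Cauchy–Schwarz give

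$$\|\bar W_i\|^2\le CD^{-1}\int_{[0,1]^p}\hat\gamma^2\le C\{a^2+\mathcal R(\hat q)\}/D.$$

This again implies (18).

**Step 6: part (c).** Choose $\omega$ so that $Ta^2/D\to0$. Let $\bar\theta$ be the posterior mean of $\theta$ given the sample. Applying (13) with $u=\bar\theta/\|\bar\theta\|$ gives $\mathbb E\|\bar\theta\|^2=o(D)$. Consider the sample-dependent set

$$A'=\big\{\|S\|^2\le\sqrt\omega N,\ \ \langle\theta-\bar\theta,S\rangle\ge c_1Na\big\}.$$

For the real future, (14) and (17) give $\|S\|^2=O_P(N)$, $\langle\bar\theta,\bar S\rangle=o_P(Na)$ and $\langle\theta-\bar\theta,\Delta\rangle=O_P(\sqrt N)$. So $A'$ has probability tending to one.

Now draw a path from $\hat Q$. Given this path and the sample, the coordinates of $\theta-\bar\theta$ are independent and centered, with variances at most 1. By Chebyshev's inequality, $A'$ has probability at most $\sqrt\omega N/(c_1Na)^2\to0$. Averaging over $\theta$ proves (c). ∎

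## Appendix C: Proof for the algorithm with memory

Put $b_1=v\log_2(2N)$, which bounds every entry of $\Sigma$. Since $v\asymp T^{-1}\log^2T$ and $k\le T/\log^4T$, we have $Nb_1\le1/8$ for large $T$.

**Lemma C.1.** *The equation $G+G^\top=\Sigma+GG^\top$ has a lower triangular solution with $|G_{ut}|\le2b_1$. For every dyadic interval $I$ and every $t<\min I$, the entry $G_{ut}$ is the same for all $u\in I$.*

*Proof.* Map $G$ to the lower triangular part of $\Sigma+GG^\top$, with the diagonal halved. In the maximum norm, this map preserves the ball of radius $2b_1$. It is a contraction there, with constant $4Nb_1\le1/2$.

A dyadic interval containing both $t<\min I$ and $u\in I$ contains all of $I$. So $\Sigma$ has the stated constancy property. The map preserves that property, because $(GG^\top)_{ut}=\sum_{i\le t}G_{ui}G_{ti}$ for $t<u$. Iterate from zero. ∎

### Proof of Theorem 3.3

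**Step 1: the fit.** On $\mathcal M_0$, condition (4) holds with $\ell=\lceil\log^2T\rceil$ and negligible $\varepsilon$. The density of $\pi$ is bounded above and below on the unit cube. At negligible cost, we may treat the retained transitions as an i.i.d. sample from $\mu$ that is independent of $\mathbf X_T$.

Condition on $\mathbf X_T$ and on the retained states. Then $\hat\theta\sim N(\theta,vI)$ exactly, where $\theta$ is its conditional mean. Apply Bernstein's inequality to the Gram matrix of each cell, and use that least squares reproduces polynomials. W.o.p. the retained states satisfy

$$\sup\|\phi\|^2\le CD,\qquad\Big\|\int\phi\phi^\top d\pi-I\Big\|\le\Lambda\sqrt{D/T},\qquad\sup|\phi^\top\theta-m|\le Cd^\beta.\tag{19}$$

Let $P_\theta$ be the law of $N$ steps, with the same resets, from the model with mean $\phi^\top\theta$. Its Kullback–Leibler divergence from the true law is at most $CNd^{2\beta}\to0$. It therefore suffices to compare the output with $P_\theta$.

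**Step 2: finite memory simulates a Gaussian channel.** This step combines linear sketching (Alon et al., 1999) with the use of rejection sampling to simulate a channel (Harsha et al., 2010).

W.o.p. all $|\xi_t|\le\log T$. A Euclidean martingale with $N$ increments of norm at most $B$ exceeds $B\sqrt{2Nz}$ in norm with probability at most $2e^{-z}$ (Pinelis, 1994). Apply this with the $\xi_t$ symmetrically truncated and $z=\log^2T$. We get, w.o.p.,

$$\|\Xi_I\|\le Cv\sqrt{ND}\log^3T.$$

Hence $\gamma=-\Xi_I/\sqrt{vM_0}$ satisfies $\|\gamma\|\le1/\log T$ for large $T$.

The vectors $g_{I,i}$ do not affect the output before $I$ begins, so they are independent of $\gamma$. Let $\varphi$ be the standard normal density of the same dimension. Ignoring rounding, an accepted vector has sub-density

$$\varphi(g)\min(1,e^{g^\top\gamma}/2).$$

This equals $\tfrac12e^{\|\gamma\|^2/2}\varphi(g-\gamma)$ except where $g^\top\gamma>\log2$, a set of negligible $N(\gamma,I)$-probability. Since $M_0\ge\log^2T$, w.o.p. at least $M_0$ of the $4M_0$ vectors are accepted.

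So, up to negligible total variation, the first $M_0$ accepted vectors are i.i.d. $N(\gamma,I)$, and

$$V_I=-\Xi_I+\sqrt v\,Z_I,\tag{20}$$

with independent standard normal vectors $Z_I$. Rounding changes each acceptance probability by at most $NT^{-5}$. There are at most $4NM_0$ acceptance decisions, so its total effect is $o(1)$. The other exceptional cases of the algorithm have negligible probability. From now on we assume (20) exactly.

At any time, the algorithm stores $O(M_0)$ numbers or indices for each of $O(\log T)$ dyadic levels. Each takes $O(\log T)$ bits. The innovation $\xi_u$ can be recovered from the output, the preceding state and the memory. The conditional density in (2) is at most 1. Since $M_0\le\Lambda k^{1+p/(2\beta)}/T$, the memory claim follows.

**Step 3: the density of the output.** Put $e_u=y_u-\phi_u^\top\theta$, and write $\hat\theta=\theta+\sqrt v\,Z_0$. As $I$ ranges over the right intervals containing $u$, the intervals $I^-$ partition $\{1,\dots,u-1\}$. So (2) and (20) give

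$$e_u=\sqrt v\,\phi_u^\top\Big(Z_0+\sum_{\text{right }I\ni u}Z_I\Big)+\xi_u-\sum_{t\le u}G_{ut}\,\phi_u^\top\phi_t\,\xi_t.$$

If the $\phi_u$ were fixed, the vector $e$ would be centered Gaussian with some covariance $I+E$. The equation for $G$ shows that

$$E_{ut}=\phi_u^\top\Gamma_{ut}\phi_t,\qquad\Gamma_{ut}=\sum_{i\le\min(u,t)}G_{ui}G_{ti}\,(\phi_i\phi_i^\top-I).\tag{21}$$

In fact $\phi_u$ is a function of $e_1,\dots,e_{u-1}$. Given the $Z$'s, the map from $\xi$ to $e$ is triangular, and its Jacobian is the same as for fixed $\phi_u$. Integrating out the $Z$'s, the density of $e$ is therefore the $N(0,I+E)$ formula, with $E$ evaluated along the path.

Under $P_\theta$ the $e_u$ are i.i.d. standard normal. When $\|E\|\le1/2$, the log-likelihood ratio of the output to $P_\theta$ is thus

$$\tfrac12\big(e^\top Ee-\operatorname{tr}E\big)+O\big(\|E\|_F^2+\|Ee\|^2\big).\tag{22}$$

We show that this tends to zero in $P_\theta$-probability. That implies convergence in total variation.

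**Step 4: the remainder.** The matrices $\Gamma_{ut}$ are block diagonal, with one block of bounded size for each cell. Apply Lemma A.3 to each of the at most $2J$ paths under the true law. Use (19) and the fact that $D$ is smaller than $N$ by a power of $T$. We find that, with probability tending to one, each cell is visited at most $CN/D$ times and

$$\max_{u,t}\|\Gamma_{ut}\|\le\varrho:=\Lambda v^2\sqrt{ND}.$$

By Step 1, the same holds under $P_\theta$.

On this event, $|E_{ut}|\le CD\varrho$, and $E_{ut}=0$ unless steps $u$ and $t$ start in the same cell. Hence

$$\|E\|_F^2\le CN^2D\varrho^2\le\Lambda v^4N^3D^2\le\Lambda D^2/T\to0.\tag{23}$$

The last step uses $\beta>p$, since $D^2\le\Lambda T^{p/\beta}$.

By (21), for each fixed $u$ the vector $\Gamma_{ut}\phi_t$ is known before $e_t$ is drawn. So each coordinate of $\sum_t\Gamma_{ut}\phi_te_t$ is a martingale with conditionally Gaussian increments. On the event above, its predictable variance is at most $CN\varrho^2$. The exponential martingale inequality then bounds all its partial sums by $\Lambda\varrho\sqrt N$, outside a further negligible event.

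The vector $\phi_u$ has boundedly many nonzero coordinates, each of size at most $C\sqrt D$. Therefore

$$\max_{u,t'}\Big|\sum_{t\le t'}E_{ut}e_t\Big|\le\Lambda\varrho\sqrt{ND}.\tag{24}$$

In particular, $\|Ee\|^2\le\Lambda N^2D\varrho^2\to0$. Finally,

$$e^\top Ee-\operatorname{tr}E=\sum_u\Big\{E_{uu}(e_u^2-1)+2e_u\sum_{t<u}E_{ut}e_t\Big\}$$

is a martingale sum under $P_\theta$. By (23) and (24), its predictable variance tends to zero in probability, and hence so does the sum. Thus (22) is $o_P(1)$.

All bounds are uniform over $\mathcal M_0$, over $\mathbf X_T$, and over retained states satisfying (19). Averaging over the conditioning completes the proof. ∎
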